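# Linear Deconvolution without Moment Conditions: A Sharp Triple-Logarithmic $L^p$ Rate ($1<p<2$) for the Worst Severely Ill-Posed Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from a theorem of Li and Liu (2013), we study the estimation of a density $f$ from an i.i.d. sample of $f*\varphi$, where $|\widehat\varphi(t)|$ has the order $(1+t^2)^{-\beta/2}e^{-c|t|^\alpha}$. Under a moment condition on $f$, their linear wavelet estimator has $L^p$ error $O((\ln n)^{-s'/\alpha})$ over a ball of $B^s_{r,q}$. Here $s'=s-(1/r-1/p)_+>0$, and supports have bounded length if $r>p$. We remove the moment condition. A thresholded estimator keeps this rate for $1<p<\infty$, and a linear one keeps it for $2\le p<\infty$. For $1<p<2$, we construct a heavy-tailed noise under which no linear estimator converges faster than $(\ln\ln\ln n)^{-s'/\alpha}$ on balls of sufficiently large radius. Its Fourier transform can be taken within a factor $1\pm\varepsilon$ of the Gaussian or Cauchy one. The bound is sharp: for every noise with the above decay, some linear estimator attains the triple-logarithmic rate.

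## 1. Introduction and Preliminary

In density deconvolution, one observes independent copies $Y_1,\dots,Y_n$ of $Y=X+\epsilon$ and estimates the density $f$ of $X$. The noise $\epsilon$ is independent of $X$ and has a known density $\varphi$. It is called severely ill-posed when $\widehat\varphi(t)=\int\varphi(x)e^{-itx}dx$ decays exponentially.

Wavelet estimators for this model were studied under $L^2$ risk by Pensky and Vidakovic [1] and by Fan and Koo [2]. Lounici and Nickl [3] showed that a linear estimator is optimal under $L^\infty$ risk for severely ill-posed noises, with no moment assumption on $f$. Li and Liu [4] obtained the logarithmic rate for every $L^p$ risk, $1\le p<\infty$, and concluded that nonlinear methods are unnecessary for these noises. Their upper bound asks only for a lower bound on $|\widehat\varphi|$, but it assumes $\|x^2f\|_\mu\le A$ for some $\mu\ge1$. This condition is absent from their lower bound. For moderately ill-posed noises, Rebelles [5] gives $L^p$ bounds without moments, using derivative bounds on $1/\widehat\varphi$ when $p\ne2$.

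We determine what remains of the upper bound in [4] when the moment condition is dropped and $p>1$. Nothing is lost if $p\ge2$, or if thresholding is allowed (Theorem 3). For linear estimators and $1<p<2$, however, $\ln n$ must be replaced by $\ln\ln\ln n$ for the worst noises, and this is exact (Theorems 7 and 12). The familiar loss of linear methods comes from $r<p$ [6]. The loss found here also occurs for $r\ge p$.

Its source is the lack of norm control in Wiener's $1/f$ theorem; see Nikolski [7] and, for recent work, Ohrysko [8]. A related theorem of Rudin [9] says that only analytic functions carry all real absolutely convergent Fourier series to series with coefficients in $l^p$, $p<2$. Those results concern exact inverses and compositions. An estimator needs only an approximate inverse, and we show that its worst-case norm is finite and doubly exponential.

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\sim B$ if also $B\lesssim A$. The conjugate exponent of $p$ is $p'$. Let $\phi$ be the Meyer scaling function, a real Schwartz function with $\operatorname{supp}\widehat\phi\subseteq[-4\pi/3,4\pi/3]$. Put
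$$\phi_{jk}(x)=2^{j/2}\phi(2^jx-k),\qquad \alpha_{jk}=\int f\phi_{jk},\qquad P_jf=\sum_k\alpha_{jk}\phi_{jk}.$$
For a function $\omega$ on $\mathbb R$, let $\omega_{(\lambda)}(x)=\lambda\omega(\lambda x)$. Fix a real even Schwartz function $\kappa$ with $\widehat\kappa=1$ on $[-1/2,1/2]$ and $\operatorname{supp}\widehat\kappa\subseteq[-1,1]$.

For a $2\pi$-periodic function $u(t)=\sum_ku[k]e^{ikt}$, let $\|u\|_{A_p}$ be the $l^p$ norm of $(u[k])$. We use the same notation in several variables. Young's inequality gives $\|uv\|_{A_p}\le\|u\|_{A_1}\|v\|_{A_p}$.

The following two lemmas are standard.

**Lemma 1** (see [10]). *If $\omega$ is a Schwartz function, $\lambda>0$ and $1\le p\le\infty$, then*
$$\Big\|\sum_{k\in\mathbb Z}a_k\,\omega(\lambda\cdot-k)\Big\|_p\le C_\omega\lambda^{-1/p}\|a\|_p .$$

Let $\|\cdot\|_{srq}$ be the usual translation invariant norm of $B^s_{r,q}(\mathbb R)$, $1\le r,q\le\infty$. As in [4], $B^s_{r,q}(L)$ is the set of densities with $\|f\|_{srq}\le L$, and $B^s_{r,q}(L,M)$ consists of those whose support has length at most $M$. The location of the support is not prescribed. Throughout,
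$$s':=s-\Big(\frac1r-\frac1p\Big)_+>0,\qquad 
\mathcal B:=\begin{cases}B^s_{r,q}(L),&r\le p,\\ B^s_{r,q}(L,M),&r>p.\end{cases}$$
The class $\mathcal B$ is bounded in $B^{s'}_{p,q}(\mathbb R)$; see the proof of Theorem 3 in [4].

**Lemma 2** (see [10, 11]). *Let $j\ge0$ and $\lambda\ge1$.*

(i) *Uniformly over $f\in\mathcal B$, $\|P_jf-f\|_p\lesssim2^{-js'}$ and $\|\kappa_{(\lambda)}*f-f\|_p\lesssim\lambda^{-s'}$.*

(ii) *If $\|v\|_r\le A$ and $\|v^{(i)}\|_r\le A\lambda^i$ for a fixed integer $i>s$, then $\|v\|_{srq}\lesssim A\lambda^s$.*

We also use a consequence of Hölder's inequality and Plancherel's identity:
$$\|K\|_p\lesssim\|(1+|x|)K\|_2\lesssim\|\widehat K\|_2+\|\widehat K'\|_2\qquad(1\le p\le2).\tag{1}$$

The conditions on the noise are as follows, with $\alpha,c>0$ and $\beta\in\mathbb R$:

- (C1) $|\widehat\varphi(t)|\lesssim(1+t^2)^{-\beta/2}e^{-c|t|^\alpha}$;
- (C2′) on $|t|\ge1$, $\widehat\varphi$ is locally absolutely continuous and $|\widehat\varphi'(t)|\lesssim e^{-c|t|^\alpha/2}$ a.e.;
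- (C3) $|\widehat\varphi(t)|\gtrsim(1+t^2)^{-\beta/2}e^{-c|t|^\alpha}$.

Conditions (C1) and (C3) are those of [4], and (C2′) is a relaxed form of the derivative condition there. Gaussian and Cauchy densities satisfy all three. We impose (C2′) only on the reference density from which our example is built.

Section 2 gives the upper bounds under (C3). Section 3 constructs the noise and proves the lower bounds. The last section records a consequence for Wiener's theorem and the limits of the results.

## 2. Upper Bound

Following [6], we call an estimator *linear* if
$$f_n(x)=\sum_{i=1}^nT_i(x,Y_i)\tag{2}$$
with real Borel functions $T_i$. These may depend on $n$, $p$, $\varphi$ and the class. Kernel estimators and wavelet projection estimators with nonrandom tuning parameters have this form, as does the estimator of [4].

Under (C3), the unbiased estimators of $\alpha_{jk}$ introduced in [1] are
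$$\widehat\alpha_{jk}=\frac{2^{j/2}}n\sum_{i=1}^n(\mathbf K_j\phi)(2^jY_i-k),\qquad
(\mathbf K_j\phi)(y)=\frac1{2\pi}\int e^{ity}\frac{\widehat\phi(t)}{\widehat\varphi(-2^jt)}\,dt .$$
As in [4], let $j$ be the largest integer with $2^j\le(3/4\pi)((\ln n)/4c)^{1/\alpha}$. With $\tau=n^{-1/3}$, define
$$f_n^{U}=\sum_{k\in\mathbb Z}\widehat\alpha_{jk}\phi_{jk},\qquad 
f_n^{S}=\sum_{k\in\mathbb Z}\widetilde\alpha_{jk}\phi_{jk},\qquad
\widetilde\alpha_{jk}=\operatorname{sgn}(\widehat\alpha_{jk})(|\widehat\alpha_{jk}|-\tau)_+ .$$
Thresholding is a known way to handle unbounded supports; see [12]. The next theorem is our benchmark.

**Theorem 3.** *Let $\varphi$ satisfy (C3) and $1<p<\infty$. Then, for large $n$,*
$$\sup_{f\in\mathcal B}E\|f_n^S-f\|_p^p\lesssim(\ln n)^{-s'p/\alpha}.$$
*If $p\ge2$, the linear estimator $f_n^U$ satisfies the same bound.*

*Proof.* The numbers $(\mathbf K_j\phi)(y-k)$, $k\in\mathbb Z$, are the Fourier coefficients of the $2\pi$-periodization of $e^{ity}\widehat\phi(t)/\widehat\varphi(-2^jt)$. By (C3), this function is $O(n^{1/4}(\ln n)^C)$. Parseval's identity gives
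$$\sup_y\sum_k2^j|(\mathbf K_j\phi)(y-k)|^2\lesssim n^{2/3}.$$
Put $e_k=\widehat\alpha_{jk}-\alpha_{jk}$ and $\bar p=\max\{p,2\}$. The Marcinkiewicz–Zygmund inequality and $l^2\subseteq l^{\bar p}$ yield
$$\sum_kE|e_k|^{\bar p}\lesssim n^{-\bar p/2}n^{\bar p/3}=n^{-\bar p/6}.\tag{3}$$
For $p\ge2$, the claim about $f_n^U$ follows from Lemmas 1 and 2.

If $|e_k|\le\tau$, then $|\widetilde\alpha_{jk}-\alpha_{jk}|\le\min\{|\alpha_{jk}|,2\tau\}$. Otherwise, this difference is at most $2|e_k|$. Hence
$$|\widetilde\alpha_{jk}-\alpha_{jk}|^p\lesssim\tau^{p-1}|\alpha_{jk}|+\tau^{p-\bar p}|e_k|^{\bar p}.$$
Since $f$ is a density, $\sum_k|\alpha_{jk}|\lesssim2^{j/2}$. By (3) and Lemma 1,
$$E\|f_n^S-P_jf\|_p^p\lesssim(\ln n)^C\big(n^{-(p-1)/3}+n^{-p/6}\big).$$
Lemma 2(i) completes the proof. □

For linear estimators with $p<2$, we need an approximate inverse with a controlled norm. A *span of dimension $D$* is a set
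$$\Big\{\sum_{i=1}^D\varepsilon_ix_i:\ \varepsilon_i\in\{-1,0,1\}\Big\},\qquad x_1,\dots,x_D\in\mathbb Z.$$
Zero generators are allowed, so it is also a span of every larger dimension. The next two lemmas adapt two ideas from additive combinatorics: greedy selection of independent elements, as in inverse Littlewood–Offord theory [13], and pigeonholing the $A_1$ norm over scales, as in [14].

**Lemma 4.** *Let $\nu$ be a nonnegative measure on $\mathbb Z$ of mass at most $1$, and let $Q,k$ be positive integers. If $\nu(P)\le1/Q$ for every span $P$ of dimension $Qk$, then $\|\nu^{*k}\|_\infty\le(e/Q)^k$.*

*Proof.* We may assume $a=\nu(\mathbb Z)>0$. Let $Z_1,\dots,Z_{Qk}$ be independent with law $\nu/a$. Call an index $i$ *dependent* if $Z_i$ lies in the span generated by $Z_1,\dots,Z_{i-1}$. By successive conditioning, $l$ given indices are all dependent with probability at most $(Qa)^{-l}$.

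Fix $x\in\mathbb Z$. If two distinct index sets have the same sum, the largest element of their symmetric difference is dependent. Thus a set $I$ with $\sum_{i\in I}Z_i=x$ is determined by its dependent elements. Count such sets of size $k$ and take expectations:
$$\binom{Qk}{k}a^{-k}\nu^{*k}(x)\le\sum_{l=0}^k\binom{Qk}{l}(Qa)^{-l}\le a^{-k}(1+1/Q)^{Qk}\le a^{-k}e^k .$$
Finally, $\binom{Qk}{k}\ge Q^k$. □

**Lemma 5.** *Let $1<p\le2$, let $u$ be real with $\|u\|_{A_1}\le1$, and let $Q\ge40$ be an integer. There is $T\in[Q,e^{Q^2}]$ such that*
$$\|e^{itu}\|_{A_p}\le6\exp(3TQ^{-1/p'})\qquad(-T\le t\le T).$$

*Proof.* Let $\mu(\{k\})=|u[k]|$, and let $\mathcal M(D)$ be the supremum of $\mu(P)$ over spans of dimension $D$. This function is nondecreasing with values in $[0,1]$. Hence some $D=Q^{5i}$ with $0\le i<2Q$ satisfies
$$\mathcal M(Q^5D)-\mathcal M(D)\le1/(2Q).$$
Choose a span $P$ of dimension $D$ with $\mu(P)\ge\mathcal M(D)-1/(2Q)$, and let $\nu$ be the restriction of $\mu$ to $\mathbb Z\setminus P$. If $P'$ is a span of dimension $(Q^5-1)D$, then $P\cup P'$ lies in the span $P+P'$ of dimension $Q^5D$. Therefore
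$$\nu(P')\le1/Q.\tag{4}$$

Write $u=u_1+u_2$, where $u_1$ contains exactly the terms with frequencies in $P$. Both parts are real because $P=-P$. Put $T=Q^3D$. Then
$$12T+1\le Q^{10Q}\le e^{Q^2},\qquad \sum_{k>6T}\frac{T^k}{k!}\le\sum_{k>6T}(e/6)^k\le1 .$$

Let $|t|\le T$. The polynomial $\sum_{k\le6T}(itu_1)^k/k!$ differs from $e^{itu_1}$ by at most $1$ in $A_1$, so its modulus is at most $2$. It has at most $(12T+1)^D\le e^{T/Q}$ frequencies. The Cauchy–Schwarz inequality and Parseval's identity give
$$\|e^{itu_1}\|_{A_1}\le3e^{T/Q}.$$

For $1\le k\le6T$, we have $Qk\le(Q^5-1)D$. By (4) and Lemma 4,
$$\|u_2^k\|_{A_p}\le\|\nu^{*k}\|_p\le\|\nu^{*k}\|_\infty^{1/p'}\le(2Q^{-1/p'})^k .$$
Summing the exponential series gives $\|e^{itu_2}\|_{A_p}\le2\exp(2TQ^{-1/p'})$. The product of the two bounds proves the lemma. □

**Lemma 6.** *For $1<p<2$, there is $C_p$ with the following property. If $0<\delta\le1/2$, $\|u\|_{A_1}\le1$ and $u\ge\delta$, then there is a real periodic function $z$, even when $u$ is even, such that*
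$$\|1-zu\|_{A_p}\le\delta,\qquad\|z\|_{A_1}\le\exp\exp(\delta^{-C_p}).$$

*Proof.* Put $p_1=(1+p)/2$, and define $\theta\in(0,1)$ by $1/p=\theta/2+(1-\theta)/p_1$. Take $Q=\lceil\delta^{-C}\rceil$, with $C=C(p)$ so large that
$$Q\ge40,\qquad3Q^{-1/p_1'}\le\frac{\theta\delta}{2e},\qquad6e\exp\Big(-\frac{\theta\delta Q}{2e}\Big)\le\delta .$$
Let $T$ be given by Lemma 5 for $p_1$. Set $J=\lfloor\delta T/e\rfloor$ and
$$R(x)=\Big(\frac{\sin(ex/\delta)}{ex/\delta}\Big)^J=\int e^{itx}\,d\mu(t),$$
where $\mu$ is a probability measure on $[-T,T]$.

Since $u\ge\delta$, we have $\|R(u)\|_{A_2}\le\|R(u)\|_\infty\le e^{-J}$. Lemma 5 gives $\|R(u)\|_{A_{p_1}}\le6\exp(3TQ^{-1/p_1'})$. By Hölder's inequality,
$$\|R(u)\|_{A_p}\le6\exp\big(-\theta J+3TQ^{-1/p_1'}\big)\le6e\exp\Big(-\frac{\theta\delta T}{2e}\Big)\le\delta .$$
Now take
$$z=\frac{1-R(u)}u=-\int\sum_{k\ge1}\frac{(it)^ku^{k-1}}{k!}\,d\mu(t).$$
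Then $\|z\|_{A_1}\le e^T\le\exp\exp(Q^2)$, as required. □

**Theorem 7.** *Let $\varphi$ satisfy (C3) and $1<p<2$. There are linear estimators $f_n^L$, depending only on $n$, $p$ and $\varphi$, such that for large $n$,*
$$\sup_{f\in\mathcal B}E\|f_n^L-f\|_p^p\lesssim(\ln\ln\ln n)^{-s'p/\alpha}.$$

*Proof.* Consider $f_n^L(x)=n^{-1}\sum_iK(x-Y_i)$. The von Bahr–Esseen inequality [15] states that $E|\sum_i\xi_i|^p\le2\sum_iE|\xi_i|^p$ for independent centered variables and $1\le p\le2$. Together with Lemma 2(i), Young's inequality and $\|f\|_1=1$, it gives, for $\lambda\ge1$,
$$E\|f_n^L-f\|_p^p\lesssim n^{1-p}\|K\|_p^p+\|K*\varphi-\kappa_{(\lambda)}\|_p^p+\lambda^{-s'p}.\tag{5}$$

Fix an even $\vartheta\in C_c^\infty((-2,2))$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-1,1]$. Let $u_0$ be the periodic function given on $[-\pi,\pi]$ by
$$u_0(t)=\vartheta(t)|\widehat\varphi(\lambda t)|^2+1-\vartheta(t).$$
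The first term has Fourier coefficients $(2\pi)^{-1}E\widehat\vartheta(k+\lambda(\epsilon_1-\epsilon_2))$, where $\epsilon_1,\epsilon_2$ are independent copies of $\epsilon$. Since $\sup_x\sum_k|\widehat\vartheta(k+x)|<\infty$, we have $\|u_0\|_{A_1}\le C_0$ with $C_0$ independent of $\lambda$. For large $\lambda$, (C3) gives
$$u:=u_0/C_0\ge\delta:=e^{-3c(2\lambda)^\alpha}.$$

Take $z$ from Lemma 6, and define the real kernel $K$ by
$$\widehat K(t)=C_0^{-1}z(t/\lambda)\,\overline{\widehat\varphi(t)}\,\widehat\kappa(t/\lambda).$$
Then $\|K\|_p\lesssim\lambda^{1/p'}\|z\|_{A_1}$. Moreover,
$$\kappa_{(\lambda)}-K*\varphi=\sum_k(1-zu)[k]\,\kappa_{(\lambda)}(\cdot+k/\lambda),$$
and this function has $L^p$ norm $O(\lambda^{1/p'}\delta)$ by Lemma 1.

Choose $\lambda$ so that $\delta^{-C_p}=\frac12\ln\ln n$. Then $\lambda^\alpha\sim\ln\ln\ln n$ and $\|z\|_{A_1}\le e^{\sqrt{\ln n}}$. The first two terms of (5) are $o(\lambda^{-s'p})$, which proves the theorem. □

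**Remark 8.** Suppose in addition that $\widehat\varphi$ is Lipschitz, as it is for Gaussian and Cauchy noises. Take $\widehat K(t)=\widehat\kappa(t/\lambda)/\widehat\varphi(t)$. The middle term of (5) vanishes, and (1) gives $\|K\|_p\lesssim e^{3c\lambda^\alpha}$. With $3c\lambda^\alpha=(\ln n)/(2p')$, this linear estimator has risk $O((\ln n)^{-s'p/\alpha})$.

## 3. Lower Bound

We now show that Theorem 7 cannot be improved, even among noises satisfying both (C1) and (C3). Three lemmas are needed. The first averages over translations, in the manner of the Hunt–Stein argument.

**Lemma 9.** *Let $1<p<\infty$, and let $f_0,f_1$ be continuous compactly supported densities. Suppose that a linear estimator satisfies $E\|f_n-f\|_p\le\rho<\infty$ for every translate $f$ of $f_0$ or $f_1$. Then every real $G\in L^{p'}$ satisfies*
$$|(G*(f_1-f_0))(0)|\le2\rho\|G\|_{p'}+C(1+n\rho)\|G*\varphi\|_{p'},$$
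*where $C$ depends only on $f_0$, $\varphi$ and $p$.*

*Proof.* In (2), put $T=\sum_iT_i$. Let $Y$ be a further independent observation, and let $f_n^{[i]}$ be $f_n$ with $Y_i$ replaced by $Y$. Then
$$T(\cdot,Y)=\sum_{i=1}^nf_n^{[i]}-(n-1)f_n.\tag{6}$$
Thus $E\|T(\cdot,Y)-f\|_p\le(2n-1)\rho$ for each of the given densities. In particular, $\Theta(y):=\|T(\cdot,y)\|_p$ satisfies
$$\int\Theta(y)(f_0*\varphi)(y-a)\,dy\le2n\rho+\|f_0\|_p\qquad(a\in\mathbb R).$$
The continuous density $f_0*\varphi$ is bounded away from zero on some interval. Hence, for every interval $I$,
$$\int_I\Theta\lesssim(1+n\rho)(1+|I|).\tag{7}$$

Put $H(x)=G(-x)$, $v=(f_1-f_0)*\varphi$ and $\Delta=\langle f_1-f_0,H\rangle=(G*(f_1-f_0))(0)$. By (6), $T(\cdot,Y)$ and $f_n$ have the same expectation when paired with any function in $L^{p'}$. Apply this to the densities $f_0(\cdot-a)$ and $f_1(\cdot-a)$, and subtract:
$$\Big|\Delta-\int v(t)\langle T(\cdot,a+t),H(\cdot-a)\rangle\,dt\Big|\le2\rho\|G\|_{p'}.$$

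Average over $a\in[0,R]$, $R\ge1$. By (7) and Fubini's theorem, the integral becomes
$$\int v(t)\,\frac1R\int_t^{R+t}\langle T(\cdot,y),H(\cdot-y+t)\rangle\,dy\,dt .$$
Replacing $[t,R+t]$ by $[0,R]$ changes it by at most a constant times
$$(1+n\rho)\|G\|_{p'}\int|v(t)|\frac{1+\min\{|t|,R\}}R\,dt,$$
which tends to $0$ as $R\to\infty$ by dominated convergence. Since $\int v(t)H(x+t)\,dt=(G*v)(-x)$, the modified integral has modulus at most
$$\|G*v\|_{p'}\,\frac1R\int_0^R\Theta\lesssim(1+n\rho)\|G*\varphi\|_{p'} .$$
Letting $R\to\infty$ proves the lemma. □

We therefore seek a function $G$ that is concentrated in the $L^{p'}$ sense and is almost annihilated by $\varphi$. We first build a model on a discrete cube.

Let $m\ge6$. Split $N=\sum_{l=1}^m2^{l+1}$ coordinates into blocks $I_1,\dots,I_m$ with $|I_l|=2^{l+1}$. For $x\in\mathbb R^N$, let $\bar x_l$ be the mean of the coordinates in $I_l$, and put
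$$\Gamma(x)=m^{-2}\sum_{l=1}^m\bar x_l .$$
For a function $F(x)=\sum_SF_S\prod_{i\in S}x_i$ on $\{-1,1\}^N$, define
$$\|F\|_*^2=\sum_S\varrho^{2|S|}F_S^2,\qquad\varrho=m^{-56}.$$
Although $|\Gamma|\le1/m$ on the cube, the number $1$ is very nearly an eigenvalue of multiplication by $\Gamma$ in this norm.

**Lemma 10.** *There is a real function $F$ on $\{-1,1\}^N$ such that*
$$F_\emptyset=1,\qquad\|F\|_*\le\sqrt2,\qquad\|(1-\Gamma)F\|_*\le\sqrt2\,e^{-2^m}.$$

*Proof.* Put $V=m^2$ and $W=2eV\le m^3$. By Lagrange interpolation, there is a signed measure $\pi_l$ on $\{i2^{-l}:0\le i\le2^l\}$ such that
$$\int P\,d\pi_l=P(V)\quad\text{for every polynomial $P$ of degree at most }2^l.\tag{8}$$
With $D=2^l$, its $i$th weight has modulus at most $(DV)^D/(i!(D-i)!)$. Its total variation therefore satisfies
$$\|\pi_l\|\le(2DV)^D/D!\le W^{2^l}.\tag{9}$$

Let $\pi=\pi_1\otimes\dots\otimes\pi_m$ and $\xi_0=0$. If $\xi=(\xi_1,\dots,\xi_m)$ lies in the support of $\pi$, then $\xi_l-\xi_{l-1}\in2^{-l}\mathbb Z\cap[-1,1]$. These are exactly the values taken by $\bar x_l$ on the cube. Let $U_\xi$ be the density, relative to the uniform probability on the cube, of the uniform probability on
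$$\{x:\ \bar x_l=\xi_l-\xi_{l-1}\text{ for }1\le l\le m\}.$$
On this set $\Gamma=\xi_m/V$. Define
$$F=\int U_\xi\,d\pi(\xi),\qquad\text{so that}\qquad(1-\Gamma)F=\int(1-\xi_m/V)\,U_\xi\,d\pi(\xi).$$

To compute the coefficients, we use the normalized Krawtchouk polynomials
$$\mathcal K_{l,k}(v)=\binom{2^{l+1}}{k}^{-1/2}[z^k]\,(1+z)^{2^l(1+v)}(1-z)^{2^l(1-v)},\qquad0\le k\le2^{l+1},$$
where $[z^k]$ denotes the Taylor coefficient. The polynomial $\mathcal K_{l,k}$ has degree at most $k$, and $\mathcal K_{l,0}=1$. We claim that
$$|\mathcal K_{l,k}(0)|\le1,\qquad|\mathcal K_{l,k}(v)|\le W^{2^{l+1}}\quad(|v|\le V).\tag{10}$$
At $v=0$ the generating function is $(1-z^2)^{2^l}$, so the first bound follows from $\binom{2^l}{i}^2\le\binom{2^{l+1}}{2i}$. For the second, put $D'=2^{l+1}$. The logarithm of the generating function is
$$D'\Big(v\sum_{i\text{ odd}}z^i/i-\sum_{i\ge2\text{ even}}z^i/i\Big).$$
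Hence the coefficients of the generating function are dominated by those of $(1-z)^{-D'V}$. For $k\le D'$, these are at most $(2D'V)^k/k!\le(2eV)^{D'}$. This proves (10).

When $\bar x_l=v$, the generating function equals $\prod_{i\in I_l}(1+zx_i)$. By symmetry, a product of $k$ distinct coordinates of $I_l$ has conditional mean $\binom{2^{l+1}}k^{-1/2}\mathcal K_{l,k}(v)$ given $\bar x_l=v$. Group the sets $S$ according to $k_l=|S\cap I_l|$, and write $|\mathbf k|=\sum_lk_l$. For $a\in\{0,1\}$, we obtain
$$\|(1-\Gamma)^aF\|_*^2=\sum_{\mathbf k}\varrho^{2|\mathbf k|}c_a(\mathbf k)^2,\qquad
c_a(\mathbf k)=\int\Big(1-\frac{\xi_m}V\Big)^a\prod_{l=1}^m\mathcal K_{l,k_l}(\xi_l-\xi_{l-1})\,d\pi(\xi).$$
Also $F_\emptyset=c_0(\mathbf 0)=1$.

Fix $\mathbf k$ and set $k_{m+1}=0$. Call $l$ *light* if $k_l+k_{l+1}<2^l$, and *heavy* otherwise. The integrand has degree at most $2^l$ in each light variable $\xi_l$. By (8), integrating that variable amounts to setting $\xi_l=V$. In particular,
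$$c_1(\mathbf k)=0\quad\text{unless }k_m\ge2^m.\tag{11}$$

After these substitutions all variables lie in $[0,V]$, so $|1-\xi_m/V|\le1$. By (10), the factors of the product are bounded as follows.

- The first factor is at most $W^{4k_1}$ in modulus, since it equals $1$ when $k_1=0$.
- For $l\ge2$, the $l$th factor is at most $1$ in modulus if both $l-1$ and $l$ are light.
- In every case, the $l$th factor is at most $W^{2^{l+1}}$ in modulus.

Charge to each heavy index $l$ the variation (9) and the factors with indices $l$ and $l+1$. Its total cost is at most $W^{7\cdot2^l}\le W^{7(k_l+k_{l+1})}$. Therefore
$$|c_a(\mathbf k)|\le W^{18|\mathbf k|}\le m^{54|\mathbf k|},\qquad
\varrho^{2|\mathbf k|}c_a(\mathbf k)^2\le m^{-4|\mathbf k|}\le e^{-2|\mathbf k|}(2m)^{-|\mathbf k|}.$$
Finally, $\sum_{\mathbf k}(2m)^{-|\mathbf k|}\le(1-1/(2m))^{-m}\le2$. This bounds $\|F\|_*$ and, together with (11), bounds $\|(1-\Gamma)F\|_*$. □

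To move this example to the circle, we use the Rudin–Shapiro signs [16]: if $d$ is a power of $2$, there are $\varepsilon_0,\dots,\varepsilon_{d-1}\in\{-1,1\}$ with $|\sum_k\varepsilon_ke^{ikt}|\le\sqrt{2d}$ for all $t$.

**Lemma 11.** *Let $1<p<2$ and $m\ge6$, and let $d$ be a power of $2$ with $(d/2)^{1/p-1/2}\ge m^{56}$. There are real even trigonometric polynomials $g,h$ such that, with an absolute constant $C$,*
$$\|g\|_\infty\le1/m,\qquad\|g\|_{A_1}\le Cd^2,\tag{12}$$
$$h[0]\ge1/2,\qquad\|h\|_{A_{p'}}\le2,\qquad\|(1-g)h\|_{A_{p'}}\le2e^{-2^m}.\tag{13}$$

*Proof.* Let $\sigma=\varepsilon_k$ on $(k\pi/2d,(k+1)\pi/2d)$, $0\le k<d$. Extend $\sigma$ to an even function with $\sigma(\theta+\pi)=-\sigma(\theta)$. Put $\tau_0=\pi/(8dN)$, and let $E$ be the set of points of the circle at distance greater than $\tau_0$ from $(\pi/2d)\mathbb Z$. Its normalized measure is $1-1/(2N)$.

The function
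$$b(\theta)=\frac1{2\tau_0}\int_{-\tau_0}^{\tau_0}\sigma(\theta+t)\,dt$$
is even, is bounded by $1$, and equals $\sigma$ on $E$. Since $\sigma$ has mean zero and variation at most $8d$,
$$\|b\|_{A_1}\lesssim\sum_{k\ge1}\frac dk\min\Big\{1,\frac1{k\tau_0}\Big\}\lesssim d(m+\ln d)\lesssim d^2 .$$

The Rudin–Shapiro bound, applied on each quarter of the circle, shows that every Fourier coefficient of $\sigma1_E$ has modulus at most $\sqrt{2/d}$. Both $\sigma1_E$ and $1_E$ have $A_2$ norm at most $1$. Since $p'>2$,
$$\|\sigma1_E\|_{A_{p'}}\le(2/d)^{1/p-1/2}\le\varrho,\qquad\|1_E\|_{A_{p'}}\le1.\tag{14}$$

For a function $\Psi$ on the cube, define a function of $N$ periodic variables by
$$\Psi^\circ(\theta)=\Psi(\sigma(\theta_1),\dots,\sigma(\theta_N))\prod_i1_E(\theta_i)
=\sum_S\Psi_S\prod_{i\in S}(\sigma1_E)(\theta_i)\prod_{i\notin S}1_E(\theta_i).$$
The frequencies of $\sigma1_E$ are odd, and those of $1_E$ are even. The summands thus have disjoint spectra, and (14) gives
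$$\|\Psi^\circ\|_{A_{p'}}\le\Big(\sum_S|\varrho^{|S|}\Psi_S|^{p'}\Big)^{1/p'}\le\|\Psi\|_* .$$

Take $F$ from Lemma 10, and set $h^*=F^\circ$ and $g^*(\theta)=\Gamma(b(\theta_1),\dots,b(\theta_N))$. Then $(1-g^*)h^*=((1-\Gamma)F)^\circ$, and $h^*$ has mean $(1-1/(2N))^N\ge1/2$. So $g^*,h^*$ satisfy (12) and (13) in $N$ variables, with the factor $\sqrt2$ in place of $2$ in the two norm bounds of (13).

Replace $g^*$ and $h^*$ by Fejér means of high order. These converge in $A_1$ and $A_{p'}$, respectively. They preserve means and evenness, and they do not increase the norms of $g^*$ and $h^*$. Thus (12) and (13) hold for trigonometric polynomials in $N$ variables.

Finally, substitute $\theta_i=Z^it$ for a large integer $Z$. The map $(k_i)\mapsto\sum_ik_iZ^i$ is injective on the finitely many frequencies involved. Hence the means and coefficient norms are unchanged. □

We can now prove the main theorem. Given $M>0$, fix a $C^\infty$ density $f_0$ supported in $[0,M]$, and put $L_0=\|f_0\|_{srq}$.

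**Theorem 12.** *Let $\varphi_0$ be a density satisfying (C1), (C2′) and (C3), and let $0<\varepsilon<1$. There is a density $\varphi$, even if $\varphi_0$ is even, such that*
$$\|\varphi-\varphi_0\|_1\le\varepsilon,\qquad|\widehat\varphi(t)-\widehat\varphi_0(t)|\le\varepsilon|\widehat\varphi_0(t)|\quad(t\in\mathbb R).\tag{15}$$
*In particular, $\varphi$ satisfies (C1) and (C3). Under this single noise, the following hold for all $1<p<2$, $1\le r,q\le\infty$, $s'>0$, $M>0$, $L>L_0$ and all sufficiently large $n$.*

(i) *For linear estimators,*
$$\inf_{f_n\text{ linear}}\ \sup_{f\in B^s_{r,q}(L,M)}E\|f_n-f\|_p^p\gtrsim(\ln\ln\ln n)^{-s'p/\alpha}.$$

(ii) *If $r\le p$, then for arbitrary estimators,*
$$\inf_{f_n}\ \sup_{f\in B^s_{r,q}(L)}E\|f_n-f\|_p^p\gtrsim(\ln n)^{-s'p/\alpha}.$$

*Proof. Construction of the noise.* Fix a real even Schwartz function $\chi$ such that $0\le\widehat\chi\le1$, $\operatorname{supp}\widehat\chi\subseteq\{1<|t|<2\}$, and $\widehat\chi=1$ on $\{5/4\le|t|\le7/4\}$. For $j\ge1$, put $\zeta_j=\varphi_0*\chi_{(2^j)}$, and let $d_j$ be the largest power of $2$ not exceeding $\exp(c2^{j\alpha}/9)$. By (1), (C1) and (C2′),
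$$\|\zeta_j\|_1+\|\zeta_j'\|_1\lesssim2^{3j/2}e^{-c2^{j\alpha}/2}\lesssim d_j^{-3}.\tag{16}$$

To treat all $p$ at once, we assign different exponents to different frequency bands. Let $\nu(j)$ be the exponent of $2$ in the factorization of $j$, and define
$$\frac1{p_j}=\frac12+\frac1{\nu(j)+3},\qquad m_j=\Big\lfloor(d_j/2)^{1/(56(\nu(j)+3))}\Big\rfloor .$$
Since $\nu(j)\le\log_2j$, we have $m_j\to\infty$. For $j\ge j_0$, with $j_0$ large, let $g_j,h_j$ be given by Lemma 11 for $(p_j,m_j,d_j)$. Put
$$D_j(x)=\sum_kg_j[k]\,\zeta_j(x+k),\qquad D=\sum_{j\ge j_0}D_j .$$
By (12) and (16),
$$\|D_j\|_1+\|D_j'\|_1\lesssim d_j^{-1}.\tag{17}$$
Thus $D$ is real and absolutely continuous, $\int D=0$, and $\|D\|_1+\|D'\|_1\to0$ as $j_0\to\infty$.

Let $w$ be a multiple of the Fejér kernel $(\sin(x/2)/x)^2$ with $w\ge1$ on $[-1,1]$. Set $\Omega=(|D|+|D'|)*w$. Then $\operatorname{supp}\widehat\Omega\subseteq[-1,1]$, and
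$$|D(x)|\le\int_x^{x+1}(|D|+|D'|)\le\Omega(x).$$
Consequently
$$\varphi:=\frac{\varphi_0-D+\Omega}{1+\|\Omega\|_1}$$
is a density, even if $\varphi_0$ is even. Its Fourier transform satisfies
$$(1+\|\Omega\|_1)\,\widehat\varphi(t)=\widehat\varphi_0(t)\Big(1-\sum_{j\ge j_0}\widehat\chi(2^{-j}t)g_j(t)\Big)+\widehat\Omega(t).\tag{18}$$
The terms of the sum have disjoint supports and are bounded by $1/m_j$. Also, $|\widehat\varphi_0|$ is bounded away from zero on $[-1,1]$, and $\|\Omega\|_1\to0$ as $j_0\to\infty$. Hence (15) holds for a large $j_0$, which we now fix.

*Proof of (i).* Choose an integer $\nu\ge0$ with $1/(\nu+3)\le1/p-1/2$. The integers $j$ with $\nu(j)=\nu$ form an arithmetic progression. Along it, $p_j\ge p$ and $\ln m_j\sim2^{j\alpha}$. Let $j\ge j_0$ be its smallest member with $2^{m_j}\ge2\ln n$. Then
$$2^{j\alpha}\sim\ln\ln\ln n.\tag{19}$$
Since $p'\ge p_j'$, (13) gives
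$$h_j[0]\ge1/2,\qquad\|h_j\|_{A_{p'}}\le2,\qquad\|(1-g_j)h_j\|_{A_{p'}}\le2n^{-2}.\tag{20}$$

Fix a $C^\infty$ density $\eta$ supported in $[0,1]$. The entire function $\widehat\eta$ does not vanish identically on any interval. So there is a real Schwartz function $\omega$ with $\operatorname{supp}\widehat\omega\subseteq\{5/4\le|t|\le7/4\}$ and $(\omega*\eta)(0)=1$. Fix a power $B\ge1$ of $2$ so large that
$$\sum_{l\ne0}|(\omega*\eta)(Bl)|\le1/8.\tag{21}$$

Let $J=1$ if $r\le p$, and $J=\lfloor2^j\min\{M,1\}/B\rfloor$ if $r>p$. Put $\Lambda=2^j/J$ and
$$v(x)=\frac1J\sum_{l=0}^{J-1}2^j\eta(2^jx-Bl),\qquad
\gamma=c_12^{-js}\Lambda^{1/r-1},\qquad f_1=(1-\gamma)f_0+\gamma v .$$
For large $n$, $v$ is a density supported in $[0,M]$. Lemma 2(ii) gives $\|v\|_{srq}\lesssim2^{js}\Lambda^{1-1/r}$. Thus, for a small fixed $c_1>0$, all translates of $f_0$ and $f_1$ belong to $B^s_{r,q}(L,M)$.

For a trigonometric polynomial $a$, define
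$$G_a(x)=\Lambda^{1/p'}\sum_k\sum_{l=0}^{J-1}a[k]\,\omega(2^jx+2^jk+Bl).$$
For large $n$, the numbers $2^jk+Bl$ are distinct multiples of $B$. Hence $\|G_a\|_{p'}\lesssim\|a\|_{A_{p'}}$ by Lemma 1. Take $G=G_{h_j}$. On the support of $\widehat G$ we have $\widehat\chi(2^{-j}t)=1$, so (18) gives
$$(1+\|\Omega\|_1)\,G*\varphi=G_{(1-g_j)h_j}*\varphi_0 .$$
By (20),
$$\|G\|_{p'}\lesssim1,\qquad\|G*\varphi\|_{p'}\lesssim n^{-2}.\tag{22}$$

On the other hand,
$$(G*v)(0)=\frac{\Lambda^{1/p'}}J\sum_{l'=0}^{J-1}\ \sum_{k,l}h_j[k]\,(\omega*\eta)\big(2^jk+B(l-l')\big).$$
For each $l'$, the term $(k,l)=(0,l')$ is at least $1/2$. By (21) and $|h_j[k]|\le2$, the other terms have total modulus at most $1/4$. So $(G*v)(0)\ge\Lambda^{1/p'}/4$. Moreover, $G=G*\chi_{(2^j)}$ and $\int\chi=0$, which gives
$$|(G*f_0)(0)|\le\|G\|_{p'}\|\chi_{(2^j)}*f_0\|_p\to0 .$$
Since $\Lambda=2^j$ for $r\le p$ and $\Lambda\sim1$ for $r>p$, it follows that
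$$|(G*(f_1-f_0))(0)|\gtrsim\gamma\Lambda^{1/p'}=c_12^{-js}\Lambda^{1/r-1/p}\sim2^{-js'}.\tag{23}$$

Let $f_n$ be linear with finite maximal risk $\rho^p$ over $B^s_{r,q}(L,M)$. By Jensen's inequality, Lemma 9 applies. With (22) and (23), it yields
$$2^{-js'}\lesssim\rho+(1+n\rho)n^{-2}\le2\rho+n^{-2}.$$
In view of (19), $\rho\gtrsim(\ln\ln\ln n)^{-s'/\alpha}$. This proves (i).

*Proof of (ii).* Now let $j\ge j_0$ be the smallest integer with $d_j\ge n^2$, so that $2^{j\alpha}\sim\ln n$. Let $\psi(x)=1/(\pi(1+x^2))$, and choose $c_2>0$ with $c_2|\chi|\le\psi$. Define
$$f_\pm=(1-\gamma)f_0+\gamma(\psi\pm c_2\chi)_{(2^j)},\qquad\gamma=c_32^{-j(s+1-1/r)}.$$
For a small fixed $c_3>0$, Lemma 2(ii) shows that $f_\pm\in B^s_{r,q}(L)$. Also $\|f_+-f_-\|_p\sim2^{-js'}$.

Convolution with $\chi_{(2^j)}$ annihilates $\Omega$ and every $D_i$ with $i\ne j$. By (16) and (17),
$$\|(f_+-f_-)*\varphi\|_1\lesssim\|\zeta_j\|_1+\|D_j\|_1\lesssim n^{-2}.$$
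The total variation distance between the two laws of the sample is therefore $O(1/n)$. Le Cam's two-point inequality [17] gives, for every estimator,
$$\max_\pm E\|f_n-f_\pm\|_p^p\ge\frac{1-O(1/n)}2\Big(\frac{\|f_+-f_-\|_p}2\Big)^p\gtrsim(\ln n)^{-s'p/\alpha}.\qquad\square$$

**Remark 13.** Take the noise of Theorem 12, $1<p<2$, $r\le p$ and $L>L_0$. By Theorems 3, 7 and 12, both minimax risks over $B^s_{r,q}(L)$ are determined up to constants:
$$\inf_{f_n}\sup_fE\|f_n-f\|_p^p\sim(\ln n)^{-s'p/\alpha},\qquad
\inf_{f_n\text{ linear}}\sup_fE\|f_n-f\|_p^p\sim(\ln\ln\ln n)^{-s'p/\alpha}.$$
For $r>p$, the second relation and the upper bound in the first hold over $B^s_{r,q}(L,M)$.

**Remark 14.** Theorem 12 does not contradict Theorem 3 of [4]. The moment bound there restricts the location of $f$, whereas the proof of (i) uses all translates of two smooth compactly supported densities. For $1<p<2$, that hypothesis cannot simply be deleted, whichever linear estimator is used. For $p\ge2$, Theorem 3 above shows that it is unnecessary.

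## 4. Concluding Remarks

For $1<p<\infty$ and without moment conditions, (C1) and (C3) guarantee the logarithmic rate for linear estimators exactly when $p\ge2$. For $1<p<2$, the best general guarantee is triple logarithmic, while thresholding at a single resolution level restores the logarithmic rate. By Remark 8 and (15), an arbitrarily small relative change of the Gaussian characteristic function can cause this whole loss.

The lemmas also give a quantitative form of Wiener's theorem in $A_p$, $1<p<2$. Define
$$\Phi_p(\delta)=\sup_{\|u\|_{A_1}\le1,\ u\ge\delta}\ \inf\big\{\|z\|_{A_p}:\ \|1-zu\|_{A_p}\le1/8\big\}.$$
There are $c_p,C_p>0$ such that, for small $\delta$,
$$\exp\exp(\delta^{-c_p})\le\Phi_p(\delta)\le\exp\exp(\delta^{-C_p}).$$
The upper bound follows from Lemma 6. For the lower bound, let $d$ be the largest power of $2$ with $2(1+Cd^2)\le1/\delta$, where $C$ is the constant in (12). Let $m$ be the largest integer allowed in Lemma 11, so that $m$ grows like a positive power of $1/\delta$. The function $u=(1-g)/(1+Cd^2)$ is admissible, and every $z$ in the infimum satisfies
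$$\frac12\le h[0]\le\|h\|_{A_{p'}}\|1-zu\|_{A_p}+\|uh\|_{A_{p'}}\|z\|_{A_p}\le\frac14+2e^{-2^m}\|z\|_{A_p}.$$
Thus $\|z\|_{A_p}\ge e^{2^m}/8$. By contrast, the exact inverse has norm at most $1/\delta$ in $A_2$. These two exponentials account for two of the three logarithms, and the decay of $\widehat\varphi$ accounts for the third.

The noise in Theorem 12 is necessarily irregular. By Remark 8, its Fourier transform is not Lipschitz, so it has no finite first absolute moment. We have not determined the exact tail condition on the noise under which linear estimators keep the logarithmic rate. The case $p=1$ is not covered here.
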